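# On the best function space for the normalized Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation bounds for spectral embeddings need a function space on which the empirical normalized Laplacian converges in operator norm. The spaces used so far require a smooth kernel. We determine what can be achieved when the space is chosen freely. For every continuous kernel on a compact set with positive degree function, a suitable Banach space exists. For Hölder kernels it gives the rate $n^{-1/4}$ in every dimension. The rate $n^{-1/2}$ is attainable if and only if the population operator is trace class and the degree function converges uniformly at that rate. For each Hölder kernel, we express the best exponent through the trace norms of sample kernel matrices. Over $C^\alpha$ kernels in dimension $p>2\alpha$, with $\alpha$ not an integer, the best rate is exactly $n^{-1/4-\alpha/(2p)}$. For the Epanechnikov kernel on a torus of dimension $p\ge4$ it is exactly $n^{-(p+3)/(4p)}$, and no Hilbert space gives convergence at any rate.

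**MSC subject classifications:** Primary 62H30; secondary 47A55, 60B12.

**Keywords:** Spectral embedding, normalized Laplacian, operator norm convergence, trace class, Rademacher complexity.

## 1. Introduction

Normalized spectral clustering represents observations by the leading eigenvectors of a similarity matrix. Given i.i.d. observations $X_1,\dots,X_n\sim P$ with empirical measure $P_n$ and a similarity kernel $k$, this matrix is
$$
L_n=\Big[\frac{k(X_i,X_j)}{n\sqrt{d_n(X_i)d_n(X_j)}}\Big]_{i,j=1}^n,\qquad d_n(x)=\int k(x,y)\,dP_n(y).
$$
Put $d(x)=\int k(x,y)\,dP(y)$. The sample embedding, extended out of sample, and the population embedding are formed from the eigenfunctions of
$$
\hat T_nf(x)=\int\frac{k(x,y)f(y)}{\sqrt{d_n(x)d_n(y)}}\,dP_n(y),\qquad
Tf(x)=\int\frac{k(x,y)f(y)}{\sqrt{d(x)d(y)}}\,dP(y).
$$

Zhao, Xue and Sun [20] gave a recipe for proving that the two embeddings are uniformly close. One finds a Hilbert space of bounded functions on which $\hat T_n-T$ is small, and then applies perturbation theory. They single out the choice of space as a main difficulty. For positive definite kernels of class $C^{p+2}$ on a domain in $\mathbb R^p$, they use a Sobolev space and obtain the rate $n^{-1/2}$. They also observe that the space of all continuous functions cannot be used, and suggest Banach spaces such as $C^1$ as alternatives. This leads to two questions.

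- For which kernels is there any function space on which $\hat T_n$ converges to $T$ in norm?
- What is the fastest rate that a choice of space can deliver?

The answers do not depend on differentiability as such. They are governed by how strongly the kernel can correlate two typical samples.

### 1.1. Main results

Throughout, $k$ is continuous, symmetric and nonnegative on a compact set, and $d>0$. The kernel need not be positive definite. We allow every Banach space that embeds continuously in the continuous functions, is invariant under $T$, and contains the leading eigenfunction $\sqrt d$. The space may depend on $k$ and $P$, but not on $n$. A rate is *attainable* if $\hat T_n\to T$ in norm at that rate on some such space. Write
$$\rho_n=\mathbb E\|d_n-d\|_\infty ,$$
which always tends to zero.

**Result 1** (A space always exists). *For every kernel there is a Banach space $\mathcal B$ with $\|\hat T_n-T\|_{\mathcal B\to\mathcal B}=O_P(\sqrt{\rho_n}+n^{-1/2})$. For Hölder kernels of any exponent, in any dimension, this is $O_P(n^{-1/4})$.*

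By comparison, for uniformly distributed data the error on $C^\beta$ is at least of order $n^{-\beta/p}$.

**Result 2** (The parametric rate). *The rate $n^{-1/2}$ is attainable if and only if $T$ is trace class on $L^2(P)$ and $\rho_n=O(n^{-1/2})$.*

This covers every continuous positive definite kernel, with constants that do not depend on the dimension. For the remaining kernels, let $Y_1,Y_2,\dots$ be a second, independent sample from $P$, and define
$$
\mathcal E_{n,m}=\frac1{nm}\,\mathbb E\big\|[k(X_i,Y_j)]_{i\le n,\,j\le m}\big\|_{\rm tr}.
$$

**Result 3** (The best rate). *For every Hölder kernel, the supremum of the $\gamma\le1/2$ for which $n^{-\gamma}$ is attainable equals*
$$\liminf_{nm\to\infty}\frac{\log(1/\mathcal E_{n,m})}{\log(nm)} .$$
*For $C^\alpha$ kernels in dimension $p>2\alpha$, the rate $n^{-1/4-\alpha/(2p)}$ is attainable, and for non-integer $\alpha$ it cannot be improved. For the Epanechnikov kernel and uniform data on a torus of dimension $p\ge4$, the best rate is $n^{-(p+3)/(4p)}$. For this kernel and $p\ge3$, no Hilbert space works at any rate.*

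### 1.2. Related literature

The closest works are [20] and Rosasco, Belkin and De Vito [11]. The latter prove root-$n$ convergence of the unnormalized integral operator of a positive definite kernel on its reproducing kernel Hilbert space (RKHS). To handle degree normalization, both papers pass to Sobolev spaces and assume more than $p$ derivatives. Norm convergence has also been proved on a $C^1$ space for smooth kernels by Pelletier and Pudlo [9], and on spaces of analytic functions for the Gaussian kernel by Wormell and Reich [19]. Pötzsche [10] treats deterministic quadrature on Hölder spaces. Each of these works analyzes a particular space. We know of no earlier optimization over the space, and of no lower bound valid for all spaces.

A second line of work avoids norm convergence. Von Luxburg, Belkin and Bousquet [18] use the collectively compact convergence of Anselone [1] to control eigenfunctions uniformly, and Dias [4] extends this approach to discontinuous kernels. Divol [5] bounds eigenvalue errors under weak regularity by relative perturbation theory. Result 1 shows that norm convergence is in fact available throughout the setting of [18].

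Koltchinskii and Giné [7] show that the Hilbert–Schmidt property characterizes $\ell^2$ convergence of empirical spectra. Result 2 gives the trace class a similar role. Schölpple and Steinwart [14] show that Hölder spaces of order below $p/2$ lie in no RKHS with bounded kernel. Our Hilbert space obstruction concerns a single kernel, and the space need not contain any smoothness class.

Several tools are borrowed. The geometric mean behind Result 1 comes from real interpolation [3]. The Gaussian truncation in Proposition 4.3 comes from a standard proof of Grothendieck's inequality [17, Section 3.5]. The four-term norm in Appendix A is modeled on the noncommutative Rosenthal inequalities of Junge and Xu [6].

### 1.3. Main contributions

First, we reduce the search over function spaces to an equivalent condition on the bilinear form of the kernel. Second, we use this condition to construct spaces without any smoothness assumption and to characterize the parametric rate. Third, we prove lower bounds that hold for every space. They match the upper bounds up to logarithms for each Hölder kernel, and up to constants in the examples of Result 3.

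### 1.4. Structure of the paper

Section 2 fixes notation. Section 3 proves the criterion and Result 1. Sections 4 and 5 prove Results 2 and 3, and Section 6 discusses them. Appendix A proves a decoupling lemma, and Appendix B returns to spectral embeddings.

## 2. Preliminaries and notations

**General Assumptions.** *The set $\mathcal X$ is a compact metric space and $P$ is a Borel probability measure on it. The kernel $k:\mathcal X^2\to[0,1]$ is continuous and symmetric, and $d\ge\kappa>0$ on $\mathcal X$.*

Positive constants $c,C$ may change from line to line and never depend on sample sizes.

### 2.1. Measures and operators

Let $\mathcal M$ be the space of finite signed Borel measures on $\mathcal X$. For $\mu,\nu\in\mathcal M$ and $\mathcal F\subset C(\mathcal X)$, write
$$
\mu f=\int f\,d\mu,\quad k\mu(x)=\int k(x,y)\,d\mu(y),\quad k(\mu,\nu)=\mu(k\nu),\quad \|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f| .
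$$
Let $f\cdot\nu$ be the measure with density $f$ with respect to $\nu$, and put $S_\nu f=k(f\cdot\nu)$. Then
$$T=d^{-1/2}S_P\,d^{-1/2},\qquad \hat T_n=d_n^{-1/2}S_{P_n}d_n^{-1/2}.$$
The function $u=\sqrt d$ satisfies $Tu=u$. On $L^2(P)$, the operator $T$ is trace class exactly when $S_P$ is.

### 2.2. Function spaces and rates

A Banach space $\mathcal B\subset C(\mathcal X)$ is *admissible* if the inclusion is continuous, $u\in\mathcal B$, and $T$ is a bounded operator on $\mathcal B$. We use real scalars, since a complex space can be replaced by its real-valued elements.

A *rate* is a nonincreasing sequence $r_n\to0$ with $\inf_n\sqrt n\,r_n>0$. It is *attainable* if $\|\hat T_n-T\|_{\mathcal B\to\mathcal B}=O_P(r_n)$ for some admissible $\mathcal B$. Explicitly, for each $\eta>0$ there must be a $C$ with the following property. For all large $n$, on an event of probability at least $1-\eta$, we have $d_n>0$, $\hat T_n\mathcal B\subset\mathcal B$ and $\|\hat T_n-T\|_{\mathcal B\to\mathcal B}\le Cr_n$.

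### 2.3. Empirical processes

Let $\varepsilon_i$ be independent random signs, and put
$$\mu_n=P_n-P,\qquad \sigma_n=\frac1n\sum_{i=1}^n\varepsilon_i\delta_{X_i},\qquad R_n(\mathcal F)=\mathbb E\|\sigma_n\|_{\mathcal F}.$$
We use the following standard facts [8] for classes $\mathcal F,\mathcal G$ in the unit ball of $C(\mathcal X)$.

**(E1)** $\frac12\mathbb E\|\mu_n\|_{\mathcal F}\le R_n(\mathcal F)\le2\,\mathbb E\|\mu_n\|_{\mathcal F}+n^{-1/2}$, and $nR_n(\mathcal F)$ is nondecreasing.

**(E2)** Each of $\|\mu_n\|_{\mathcal F}$ and $\|\sigma_n\|_{\mathcal F}$ is within $\sqrt{2\tau/n}$ of its mean with probability at least $1-2e^{-\tau}$. This is the bounded differences inequality.

**(E3)** The class of products satisfies $R_n(\mathcal F\mathcal G)\le4R_n(\mathcal F)+4R_n(\mathcal G)$. This is the contraction principle applied to $4fg=(f+g)^2-(f-g)^2$.

We also use the matrix Chernoff inequality [16] in the following form.

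**(E4)** If $Z_i$ are independent positive semidefinite $J\times J$ matrices with $\|Z_i\|\le R$, then $\|\sum Z_i\|\le2\|\sum\mathbb EZ_i\|+tR$ with probability at least $1-Je^{-t}$.

The family $\{k(x,\cdot):x\in\mathcal X\}$ is compact in $C(\mathcal X)$, so $\rho_n\to0$. Some results need a quantitative form of this compactness.

**(H)** *For some $C,D$ and all $\epsilon\in(0,1)$, this family is covered by $C\epsilon^{-D}$ balls of radius $\epsilon$ in $C(\mathcal X)$.*

Every Hölder kernel on a compact subset of $\mathbb R^p$ or of a torus satisfies (H). By Dudley's inequality, (H) implies $\rho_n=O(n^{-1/2})$.

## 3. A criterion for norm convergence

We say that a bounded class $\mathcal F\subset C(\mathcal X)$ *dominates* $k$ if
$$
|k(\mu,\nu)|\le\|\mu\|_{\mathcal F}\|\nu\|_{\mathcal F}\qquad\text{for all }\mu,\nu\in\mathcal M. \tag{3.1}
$$

**Theorem 3.1** (General criterion). *Under the general assumptions, the following hold.*

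1. *A rate $r_n$ is attainable if and only if some dominating class satisfies $R_n(\mathcal F)=O(r_n)$.*
2. *There are an admissible space $\mathcal B$ and constants $c,C$ depending only on $\kappa$ such that, if $\tau\ge1$ and $\epsilon:=\sqrt{\rho_n}+\sqrt{\tau/n}\le c$, then $\|\hat T_n-T\|_{\mathcal B\to\mathcal B}\le C\epsilon$ with probability at least $1-2e^{-\tau}$.*
3. *If $k$ is positive definite, item 2 holds with $\epsilon:=\sqrt{\tau/n}$.*

The proof has four steps. We build a dominating class from bounds on pairs of typical samples, and then a space from a dominating class. Next we show that any space yields such bounds. The last step assembles these implications.

### 3.1. Step one: from typical samples to a dominating class

**Lemma 3.2.** *Suppose $\mathcal A\subset\mathcal M$ contains all Dirac masses and $|k(\mu,\nu)|\le1$ for $\mu,\nu\in\mathcal A$. Then*
$$\mathcal F=\{f\in C(\mathcal X):|\mu f|\le1\text{ for all }\mu\in\mathcal A\}$$
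*lies in the unit ball of $C(\mathcal X)$ and dominates $k$.*

*Proof.* The Dirac masses give the first claim. By hypothesis, $k\mu'\in\mathcal F$ for every $\mu'\in\mathcal A$. So for any $\nu\in\mathcal M$,
$$|\mu'(k\nu)|=|\nu(k\mu')|\le\|\nu\|_{\mathcal F}\qquad(\mu'\in\mathcal A).$$
This says that $k\nu\in\|\nu\|_{\mathcal F}\,\mathcal F$, which implies (3.1). ∎

**Lemma 3.3.** *Let $r_n$ be a rate, and let $(\xi_n)$ be either $(\mu_n)$ or $(\sigma_n)$. Suppose that for each large power of two $n$, a set $\mathcal A_n\subset\mathcal M$ contains $\xi_n$ with probability at least $1/2$. Suppose also that*
$$
\|k\mu\|_\infty\le Cr_n,\qquad |k(\mu,\nu)|\le Cr_nr_m\qquad(\mu\in\mathcal A_n,\ \nu\in\mathcal A_m). \tag{3.2}
$$
*Then some dominating class satisfies $R_n(\mathcal F)=O(r_n)$.*

*Proof.* Assume $C\ge1$, and apply Lemma 3.2 to the union of the Dirac masses and the sets $\mathcal A_n/(Cr_n)$. Then $\|\xi_n\|_{\mathcal F}\le Cr_n$ with probability at least $1/2$. By (E2) with $\tau=2$, its mean is at most $Cr_n+2n^{-1/2}$. By (E1), $R_n(\mathcal F)=O(r_n)$ along powers of two. For general $n$, take the power of two $n'\in[n,2n)$ and use $R_n\le2R_{n'}$ and $r_{n'}\le r_n$. ∎

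### 3.2. Step two: from a dominating class to a space

The space must be stable under multiplication by $d_n^{-1/2}$. We arrange this by closing the class under products, which costs little in Rademacher complexity.

**Proposition 3.4.** *Let $\mathcal F$ dominate $k$, and let its elements be bounded by $M\ge1$. There are an admissible Banach algebra $\mathcal B$ and constants $c,C$ depending only on $\kappa,M$ with the following properties. First, $\|k\nu\|_{\mathcal B}\le C\|\nu\|_{TV}$ for all $\nu\in\mathcal M$. Second, if $\tau\ge1$ and $\epsilon:=R_n(\mathcal F)+\sqrt{\tau/n}\le c$, then with probability at least $1-2e^{-\tau}$,*
$$d_n^{-1/2}\in\mathcal B\qquad\text{and}\qquad\|\hat T_n-T\|_{\mathcal B\to\mathcal B}\le C\epsilon .$$

*Proof.* Let $\mathcal G=M^{-1}\mathcal F\cup\{\sqrt{\kappa/d}\}$, and let $\mathcal G^j$ be the class of products of $j$ of its elements. Let $U$ be the closed absolutely convex hull in $C(\mathcal X)$ of
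$$\{1\}\cup\bigcup_{j\ge1}16^{-j}\mathcal G^j .$$
Since $U$ is closed, bounded and absolutely convex, it is the unit ball of a Banach space $\mathcal B$, and $\|f\|_\infty\le\|f\|_{\mathcal B}$. Since $U\cdot U\subset U$, this space is a Banach algebra. By (E3) and induction, $R_n(\mathcal G^j)\le8^{j-1}R_n(\mathcal G)$. Summing over $j$ gives
$$R_n(U)\le R_n(\mathcal F)+2n^{-1/2}. \tag{3.3}$$

By the Hahn–Banach theorem, $\|g\|_{\mathcal B}=\sup\{|\mu g|:\|\mu\|_U\le1\}$ for every $g\in C(\mathcal X)$, with the value $\infty$ off $\mathcal B$. As $\mathcal F\subset16M\,U$, domination gives
$$\|k\nu\|_{\mathcal B}\le(16M)^2\|\nu\|_U\le(16M)^2\|\nu\|_{TV}.$$
Also $\|f\cdot\nu\|_U\le\|f\|_{\mathcal B}\|\nu\|_U$. Therefore
$$\|S_\nu\|_{\mathcal B\to\mathcal B}\le(16M)^2\|\nu\|_U . \tag{3.4}$$
The functions $d^{-1/2}$ and $d=S_P1$ lie in $\mathcal B$ with norm at most $C$, so $\mathcal B$ is admissible.

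By (3.4), both $\|S_{P_n}-S_P\|_{\mathcal B\to\mathcal B}$ and $\|(d_n-d)/d\|_{\mathcal B}$ are at most $C\|\mu_n\|_U$. When this bound is at most $1/2$, the binomial series for
$$d_n^{-1/2}=d^{-1/2}\big(1+(d_n-d)/d\big)^{-1/2}$$
converges in $\mathcal B$ and gives $\|d_n^{-1/2}-d^{-1/2}\|_{\mathcal B}\le C\|\mu_n\|_U$. Replacing the three factors of $\hat T_n$ one at a time, we obtain $\|\hat T_n-T\|_{\mathcal B\to\mathcal B}\le C\|\mu_n\|_U$. Now apply (E1), (E2) and (3.3). ∎

### 3.3. Step three: from a space to typical samples

The idea is to compose the errors of two different samples. The matrix element of this product at $u$ recovers the bilinear form of $k$.

**Proposition 3.5.** *If $r_n$ is attainable, the hypothesis of Lemma 3.3 holds with $\xi_n=\mu_n$.*

*Proof.* Let $\mathcal B$ attain the rate. Put $E=\hat T_n-T$, $e=d_n-d=k\mu_n$ and $q=\sqrt{d/d_n}$. Conditioning on $X_1$ gives $\mathbb EP_n|e|=\mathbb E|e(X_1)|\le2n^{-1/2}$. Since also $\rho_n\to0$, for large $n$ there is an event of probability at least $1/2$ on which
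$$\|E\|_{\mathcal B\to\mathcal B}\le Cr_n,\qquad\|e\|_\infty\le\kappa/2,\qquad P_n|e|\le Cr_n .$$
Let $\mathcal A_n$ be the set of values of $\mu_n$ on this event. The rest of the proof is deterministic.

Pointwise we have $|q-1|\le C|e|$, and direct calculation gives
$$
u\,Eu=\sqrt{d\,d_n}-d+q\,k\big((q-1)\cdot P_n\big). \tag{3.5}
$$
The left side is uniformly $O(r_n)$. So is the last term, which is bounded by $CP_n|e|$. Since $|\sqrt{d\,d_n}-d|\ge|e|/3$, we get $\|e\|_\infty\le Cr_n$. This is the first half of (3.2). Expanding the square root in (3.5) now gives, uniformly on $\mathcal X$,
$$
u\,Eu=\tfrac12k\mu_n+k\big((q-1)\cdot P_n\big)+O(r_n^2). \tag{3.6}
$$

For $f\in\mathcal B$ we have $P(u\,Tf)=P(uf)$ and $P(u\,\hat T_nf)=P_n(wuf)$, where $w=q\,k(q\cdot P)/d=1+O(r_n)$. Hence
$$
|\mu_n(uf)|\le|P(u\,Ef)|+Cr_n\|f\|_\infty\le Cr_n\|f\|_{\mathcal B}. \tag{3.7}
$$

Take $\mu\in\mathcal A_n$ and $\mu'\in\mathcal A_m$, and mark the objects of the second sample by primes. By symmetry assume $n\le m$, so that $r_m\le r_n$. Apply (3.7) to $f=E'u$, which has norm $O(r_m)$, and insert (3.6) for the second sample:
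$$
\big|\tfrac12k(\mu,\mu')+P'_m\big((q'-1)\,k\mu\big)\big|\le Cr_nr_m+Cr_m^2 .
$$
The second term on the left is at most $\|q'-1\|_\infty\|k\mu\|_\infty\le Cr_nr_m$ in absolute value. This proves the second half of (3.2). ∎

### 3.4. Step four: assembling the pieces

*Proof of Theorem 3.1.* Item 1 follows from Proposition 3.4 in one direction, and from Proposition 3.5 and Lemma 3.3 in the other.

For item 2, let $\mathcal A=\{\mu:\|\mu\|_{TV}\|k\mu\|_\infty\le1\}$. It contains the Dirac masses, and for $\mu,\nu\in\mathcal A$,
$$|k(\mu,\nu)|^2\le\big(\|\mu\|_{TV}\|k\nu\|_\infty\big)\big(\|\nu\|_{TV}\|k\mu\|_\infty\big)\le1 .$$
By homogeneity, the class from Lemma 3.2 satisfies $\|\mu\|_{\mathcal F}^2\le\|\mu\|_{TV}\|k\mu\|_\infty$ for all $\mu$. Thus $\|\mu_n\|_{\mathcal F}^2\le2\|d_n-d\|_\infty$, and $R_n(\mathcal F)\le2\sqrt{2\rho_n}+n^{-1/2}$. Apply Proposition 3.4 with $M=1$.

For item 3, let $\mathcal F$ be the unit ball of the RKHS of $k$. Then $\|\mu\|_{\mathcal F}^2=k(\mu,\mu)$. So $\mathcal F$ dominates $k$ by Cauchy–Schwarz, and Proposition 3.4 applies with $M=1$ and $R_n(\mathcal F)\le n^{-1/2}$. ∎

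## 4. Application to the best rate of a given kernel

**Theorem 4.1.** *The rate $n^{-1/2}$ is attainable if and only if $T$ is trace class on $L^2(P)$ and $\rho_n=O(n^{-1/2})$.*

**Theorem 4.2.** *If $r_n$ is attainable, then $\mathcal E_{n,m}\le Cr_nr_m$ for all $n,m$. Conversely, under (H), a rate $r_n$ is attainable if*
$$\mathcal E_{n,m}\log^4m\le Cr_nr_m\qquad(2\le n\le m).$$
*In particular, under (H),*
$$\sup\{\gamma\in(0,\tfrac12]:n^{-\gamma}\text{ is attainable}\}=\liminf_{nm\to\infty}\frac{\log(1/\mathcal E_{n,m})}{\log(nm)} .$$

### 4.1. Overview of the proof

Condition (3.2) concerns all pairs of typical samples, including pairs chosen to be aligned with each other. In part one we align them along the singular vectors of the kernel matrix, which produces the trace norm. Part two treats the parametric rate. Part three shows that under (H) no other alignment does better by more than logarithmic factors.

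### 4.2. Part one: the trace norm lower bound

**Proposition 4.3.** *If $\mathcal F$ dominates $k$, then $\mathcal E_{n,m}\le CR_n(\mathcal F)R_m(\mathcal F)$ with an absolute constant $C$.*

*Proof.* Condition on both samples and let $M=[k(X_i,Y_j)]$. Define the seminorm $|a|_X=\|\sum_ia_i\delta_{X_i}\|_{\mathcal F}$ on $\mathbb R^n$, and $|b|_Y$ on $\mathbb R^m$ likewise. Domination gives $|a^\top Mb|\le|a|_X|b|_Y$.

Let $W$ be the partial isometry in the polar decomposition of $M$. Since $\|W\|\le1$, there are jointly Gaussian vectors $g\sim N(0,I_n)$ and $g'\sim N(0,I_m)$ with $\mathbb Egg'^\top=W$. Then $\mathbb E\,g^\top Mg'=\|M\|_{\rm tr}$.

Choose an absolute constant $L$ with $\mathbb Eg_1^2\mathbf 1\{|g_1|>L\}\le1/16$. Form $\bar g,\bar g'$ by setting to zero the coordinates larger than $L$ in absolute value. For any random vectors with $\mathbb Eaa^\top\preceq s^2I$ and $\mathbb Ebb^\top\preceq t^2I$, the singular value decomposition and Cauchy–Schwarz give $|\mathbb Ea^\top Mb|\le st\|M\|_{\rm tr}$. Applying this to $(g-\bar g,\,g')$ and to $(\bar g,\,g'-\bar g')$, we find
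$$
\tfrac12\|M\|_{\rm tr}\le\mathbb E\,\bar g^\top M\bar g'\le\big(\mathbb E|\bar g|_X^2\big)^{1/2}\big(\mathbb E|\bar g'|_Y^2\big)^{1/2}.
$$
The coordinates of $\bar g$ are independent, symmetric and bounded by $L$. The contraction principle and the Kahane–Khintchine inequality [8] give $(\mathbb E|\bar g|_X^2)^{1/2}\le CL\,\mathbb E|\varepsilon|_X$, and similarly for $\bar g'$. Average over the two independent samples. ∎

With Theorem 3.1, this proves the first assertion of Theorem 4.2.

### 4.3. Part two: the parametric rate

**Lemma 4.4.** *For a bounded measurable function $h$ on $\mathcal X^2$, the integral operator of $h$ on $L^2(P)$ has trace norm at most $\liminf_n n^{-1}\mathbb E\|[h(X_i,Y_j)]_{i,j\le n}\|_{\rm tr}$.*

*Proof.* Let $s_1,\dots,s_J$ be singular values of the operator, with orthonormal singular functions $\phi_l$ and $\phi_l'$. Put $H=[h(X_i,Y_j)]$ and $B=[\sum_{l\le J}\phi_l(X_i)\phi'_l(Y_j)]$. By the law of large numbers, $n^{-1}\|B\|\to1$ and $n^{-2}\operatorname{tr}(H^\top B)\to\sum_{l\le J}s_l$ in probability. Use $\operatorname{tr}(H^\top B)\le\|H\|_{\rm tr}\|B\|$ and Fatou's lemma. ∎

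*Proof of Theorem 4.1.* Suppose $n^{-1/2}$ is attainable, and take a dominating class with $R_n(\mathcal F)=O(n^{-1/2})$. Applying (3.1) to $\delta_x$ and $\mu_n$ gives $\rho_n=O(n^{-1/2})$. Proposition 4.3 gives $n\mathcal E_{n,n}=O(1)$, so $S_P$ is trace class by Lemma 4.4.

Conversely, let $(\theta_j,\phi_j)$ be the eigenpairs of $S_P$, and put $\Phi(x)=(|\theta_j|^{1/2}\phi_j(x))_j$. Then $P\|\Phi\|_{\ell^2}^2=\|S_P\|_{\rm tr}<\infty$. With $\Sigma=\operatorname{diag}(\operatorname{sgn}\theta_j)$,
$$k(x,y)=\langle\Phi(x),\Sigma\Phi(y)\rangle\qquad P\otimes P\text{-almost everywhere}. \tag{4.1}$$
We need this identity on a product set. By Lusin's theorem, there are compact sets $F_i$ with $P(F_i)\to1$ on which $\Phi$ is continuous into $\ell^2$. Replace each $F_i$ by the support of $P$ restricted to it. By continuity, (4.1) holds everywhere on each $F_i\times F_{i'}$. It therefore holds on $\mathcal X_0^2$, where $\mathcal X_0=\bigcup_iF_i$ has probability one.

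Let $\mathcal A_n$ consist of the finitely supported measures $\mu$ on $\mathcal X_0$ with $\|\int\Phi\,d\mu\|_{\ell^2}\le Cn^{-1/2}$ and $\|k\mu\|_\infty\le Cn^{-1/2}$. These sets satisfy (3.2) with $r_n=n^{-1/2}$. Moreover,
$$\mathbb E\Big\|\int\Phi\,d\sigma_n\Big\|_{\ell^2}^2=\frac{\|S_P\|_{\rm tr}}n,\qquad\mathbb E\|k\sigma_n\|_\infty\le2\rho_n+n^{-1/2}.$$
So $\sigma_n\in\mathcal A_n$ with probability at least $1/2$ when $C$ is large. Apply Lemma 3.3 and Theorem 3.1. ∎

### 4.4. Part three: from independent samples to all typical pairs

Let $\beta_{n,m}(\eta)$ be the infimum of $\sup_{\mu\in\mathcal A,\,\nu\in\mathcal A'}|k(\mu,\nu)|$ over sets $\mathcal A$ and $\mathcal A'$ that contain $\sigma_n$ and $\sigma_m$, respectively, with probability at least $1-\eta$.

**Lemma 4.5.** *Assume (H). For $1\le i\le j$, let $\eta_{ij}=1/(20j^2)$ throughout, or let $\eta_{ij}=1/(20(1+j-i)^2)$ throughout. A rate satisfying $\beta_{2^i,2^j}(\eta_{ij})\le Cr_{2^i}r_{2^j}$ for all $i\le j$ is attainable.*

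*Proof.* For each pair $i\le j$, choose two sets realizing the bound with $2C$ in place of $C$. For $n=2^i$, intersect all the sets attached to the sample size $n$. The probability that $\sigma_n$ misses the intersection is at most
$$\sum_{j\ge i}\eta_{ij}+\sum_{i'\le i}\eta_{i'i}\le\tfrac14 .$$
By (H) and Markov's inequality, imposing $\|k\mu\|_\infty\le C'n^{-1/2}$ costs at most another $1/4$. Apply Lemma 3.3 and Theorem 3.1. ∎

The following estimate is proved in Appendix A.

**Lemma 4.6.** *Under (H), for $2\le n\le m$ and $0<\eta<1/2$,*
$$\beta_{n,m}(\eta)\le C\eta^{-1}\log^2(m/\eta)\,\mathcal E_{n,m}.$$

*Proof of Theorem 4.2.* The first assertion was proved in part one. For $m=2^j$ and $\eta=1/(20j^2)$, Lemma 4.6 gives $\beta_{n,m}(\eta)\le C\mathcal E_{n,m}\log^4m$. The converse then follows from Lemma 4.5. Testing the kernel matrix against constant vectors gives
$$\mathcal E_{n,m}\ge\kappa(nm)^{-1/2}, \tag{4.2}$$
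so the limit inferior is at most $1/2$. The formula follows by applying the first two assertions to $r_n=n^{-\gamma}$. ∎

## 5. Application to Hölder and Epanechnikov kernels

We now remove the logarithms in concrete cases. Let $\mathbb T^p=\mathbb R^p/\mathbb Z^p$. A compact subset of $\mathbb R^p$ can be placed in $\mathbb T^p$ by rescaling. For a function $\psi$ on $\mathbb T^p$ and $s>0$, consider the condition
$$
|\hat\psi(\xi)|\le C|\xi|^{-s-p/2}\quad(\xi\ne0),\qquad\sum_{|\xi|\ge R}|\hat\psi(\xi)|^2\ge cR^{-2s}\quad(R\ge1). \tag{F$_s$}
$$

**Theorem 5.1.** *Under the general assumptions, the following hold.*

1. *Let $\mathcal X\subset\mathbb T^p$, let $P$ be arbitrary, and let $k$ be the restriction of a $C^\alpha$ function on $\mathbb T^p\times\mathbb T^p$. Then $n^{-1/4-\alpha/(2p)}$ is attainable if $\alpha<p/2$, and $n^{-1/2}$ is attainable if $\alpha>p/2$.*
2. *Let $P$ be uniform on $\mathcal X=\mathbb T^p$, and let $k(x,y)=\psi(x-y)$, where $\psi$ is Hölder, $\psi(0)>0$, and $(\mathrm F_s)$ holds. If $s<p/2$, then $n^{-1/4-s/(2p)}$ is attainable, and every attainable rate satisfies $r_n\ge cn^{-1/4-s/(2p)}$.*
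3. *In the setting of item 2, let $s\le p/2$. Then $n^{-1/2}$ is not attainable, and no admissible Hilbert space is invariant under $\hat T_n$ with probability tending to one.*
4. *For each non-integer $\alpha>0$, some $\psi\in C^\alpha$ fits the setting of item 2 with $s=\alpha$. The Epanechnikov profile $\psi(x)=(1-|x|^2/t^2)_+$, where $0<t<1/2$, fits it with $s=3/2$.*

For the Epanechnikov kernel, this gives the rate in Result 3 when $p\ge4$. When $p\le2$, its Fourier coefficients are summable, so Theorem 4.1 gives $n^{-1/2}$.

### 5.1. Part one: the upper bound

Let $(\omega_\ell)_{\ell\ge0}$ be a smooth Littlewood–Paley decomposition on $\mathbb T^p$. Put $N_\ell=2^{\ell p}$ and $k_\ell(\cdot,y)=\omega_\ell*k(\cdot,y)$. Choose even trigonometric polynomials $\tilde\omega_\ell$ with $\tilde\omega_\ell*\omega_\ell=\omega_\ell$, $\|\tilde\omega_\ell\|_1\le C$ and $\|\tilde\omega_\ell\|_2^2\le CN_\ell$. In this section, $\|\cdot\|_q$ refers to Lebesgue measure.

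**Proposition 5.2.** *Let $\alpha>0$ and $0<s<p/2$. If $\|k_\ell\|_\infty\le CN_\ell^{-\alpha/p}$ and $\sup_{x\in\mathbb T^p}\|k_\ell(x,\cdot)\|_{L^2(P)}\le CN_\ell^{-s/p}$, then $n^{-\gamma}$ is attainable for $\gamma=\frac14+\frac s{2p}$.*

*Proof.* The first hypothesis makes $k$ Hölder in its first variable, uniformly in the second, so (H) holds. Fix $n\le m$ and a finite $q>p/\min(\alpha,s)$. Put $q_\ell=2$ if $N_\ell\le n$, and $q_\ell=q$ otherwise. By Hölder's inequality,
$$|k(\mu,\nu)|\le\sum_\ell U_\ell(\mu)V_\ell(\nu),\qquad U_\ell(\mu)=\|\tilde\omega_\ell*\mu\|_{q_\ell'},\quad V_\ell(\nu)=\|k_\ell\nu\|_{q_\ell},$$
where $q_\ell'$ is the conjugate exponent.

The inequality $\|f\|_{q_\ell'}\le\|f\|_1^{1-2/q_\ell}\|f\|_2^{2/q_\ell}$ and Jensen's inequality give $\mathbb EU_\ell(\sigma_n)^2\le a_\ell^2$, with $a_\ell=C(N_\ell/n)^{1/q_\ell}$. Rosenthal's inequality [12] states that $\mathbb E|\sum Z_j|^q\le C_q\{(\sum\mathbb EZ_j^2)^{q/2}+\sum\mathbb E|Z_j|^q\}$ for independent centered $Z_j$. Applied at each $x$, it gives $\mathbb EV_\ell(\sigma_m)^2\le b_\ell^2$, with
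$$b_\ell=CN_\ell^{-s/p}m^{-1/2}+C\,\mathbf 1\{N_\ell>n\}\,N_\ell^{-\alpha/p}m^{1/q-1}.$$
Summing the geometric series,
$$\Theta:=\sum_\ell a_\ell b_\ell\le Cn^{-s/p}m^{-1/2}+C\frac{(m/n)^{1/q}}m\le Cn^{-s/p}m^{-1/2}=C(nm)^{-\gamma}\Big(\frac nm\Big)^{1/2-\gamma}.$$
By Cauchy–Schwarz,
$$|k(\mu,\nu)|^2\le\Big(\sum_\ell\frac{b_\ell}{a_\ell}U_\ell(\mu)^2\Big)\Big(\sum_\ell\frac{a_\ell}{b_\ell}V_\ell(\nu)^2\Big).$$
At $\mu=\sigma_n$ and $\nu=\sigma_m$, each factor has mean at most $\Theta$. Markov's inequality gives $\beta_{n,m}(\eta)\le\Theta/\eta$. Since $\gamma<1/2$, Lemma 4.5 applies with its second choice of $\eta_{ij}$. ∎

Taking $s=\alpha$ proves item 1 for $\alpha<p/2$. If $\alpha>p/2$, the operator of $k_\ell$ has rank $O(N_\ell)$ and Hilbert–Schmidt norm $O(N_\ell^{-\alpha/p})$. The trace norms are then summable, and Theorem 4.1 applies.

In item 2, the first half of $(\mathrm F_s)$ gives $\|\omega_\ell*\psi\|_2\le CN_\ell^{-s/p}$. So Proposition 5.2 also proves the upper bound there.

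### 5.2. Part two: the lower bound

Let $R=n^{1/p}$. By $(\mathrm F_s)$, there is a constant $C_0$ such that the annulus $R\le|\xi|\le C_0R$ contributes at least $cR^{-2s}$ to $\sum|\hat\psi(\xi)|^2$. Take a real even function $\omega$ with $\|\omega\|_1\le C$ whose Fourier coefficients equal $1$ on this annulus and vanish outside $R/2\le|\xi|\le2C_0R$. A periodized dilate of a fixed Schwartz function will do.

Put $\varphi=\omega*\psi$ and $a=\|\varphi\|_2\asymp n^{-s/p}$. The function $\varphi$ has $O(n)$ nonzero Fourier coefficients, each of size $O(a/\sqrt n)$. Hence
$$\sum_\xi|\hat\varphi(\xi)|^4\le Ca^4/n,\qquad\|\varphi\|_4^4\le a^2\|\varphi\|_\infty^2\le Cna^4 .$$
Let $M=[\varphi(X_i-Y_j)]_{i,j\le n}$. Since $M=\int\omega(z)[\psi(X_i-z-Y_j)]\,dz$ and $P$ is translation invariant, $\mathbb E\|M\|_{\rm tr}\le Cn^2\mathcal E_{n,n}$.

We have $\mathbb E\operatorname{tr}(M^\top M)=n^2a^2$. Sorting the terms of the fourth moment by coinciding indices gives
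$$\mathbb E\operatorname{tr}\big((M^\top M)^2\big)\le n^4\sum_\xi|\hat\varphi(\xi)|^4+2n^3a^4+n^2\|\varphi\|_4^4\le Cn^3a^4 .$$
Hölder's inequality for the singular values yields $n^2a^2\le(\mathbb E\|M\|_{\rm tr})^{2/3}(Cn^3a^4)^{1/3}$, so $\mathbb E\|M\|_{\rm tr}\ge cn^{3/2}a$. Thus $\mathcal E_{n,n}\ge cn^{-1/2-s/p}$, and Theorem 4.2 completes the proof of item 2.

### 5.3. Part three: Hilbert spaces

The annulus in part two contributes at least $cR^{-2s}/R^{-s-p/2}=cR^{p/2-s}$ to $\sum|\hat\psi(\xi)|$. For $s\le p/2$ this series therefore diverges, and Theorem 4.1 excludes the rate $n^{-1/2}$.

Suppose an admissible Hilbert space $\mathcal H$ is invariant under $\hat T_n$ with probability tending to one. Since $\psi(0)>0$, a sufficiently dense sample has $d_n>0$ and a connected similarity graph. Fix an $n$ for which these two properties and invariance all hold on an event of positive probability.

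On this event, $\hat T_n$ has finite rank and shares its nonzero spectrum with $L_n$. So its spectrum lies in $[-1,1]$, and $1$ is a simple eigenvalue with eigenfunction $\sqrt{d_n}$. It follows that
$$\Big(\frac{I+\hat T_n}2\Big)^ju\ \longrightarrow\ \frac{P_n(u\sqrt{d_n})}{P_nd_n}\sqrt{d_n}\qquad(j\to\infty).$$
The iterates stay in a finite-dimensional subspace of $\mathcal H$, so $\sqrt{d_n}\in\mathcal H$. The space $\mathcal H$ has a bounded reproducing kernel $G$. Products of two of its elements lie in the RKHS $\mathcal H_2$ of $G^2$ [2], so $d_n\in\mathcal H_2$.

By Fubini's theorem, there are $x_2,\dots,x_n$ such that, with $g_0=\sum_{i\ge2}k(\cdot,x_i)$, the function $g_y=k(\cdot,y)+g_0$ belongs to $\mathcal H_2$ for all $y$ in a set of positive measure. Balls of an RKHS are closed under pointwise limits. Hence $F=\{y:\|g_y\|_{\mathcal H_2}\le C\}$ is closed, and $P(F)>0$ for large $C$. For $y\in F$,
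$$k(x,y)=\langle g_y,G^2(\cdot,x)\rangle_{\mathcal H_2}-g_0(x).$$
So $k(x,y)\mathbf 1_F(y)$ is an inner product of uniformly bounded vectors, and each of its $N\times N$ sample matrices has trace norm $O(N)$. By Lemma 4.4, its integral operator is trace class. But the diagonal entries of this operator in the Fourier basis are $P(F)\hat\psi(\xi)$, and these are not absolutely summable. This contradiction proves item 3.

### 5.4. Part four: the examples

The Rudin–Shapiro polynomials $Q_\ell(z)=\sum_{0\le j<2^\ell}\pm e^{2\pi ijz}$ satisfy $\|Q_\ell\|_\infty\le2^{(\ell+1)/2}$ [13]. For small $c>0$, put
$$\psi(x)=\frac12+c\sum_{\ell\ge0}2^{-\ell(\alpha+p/2)}\operatorname{Re}\prod_{j=1}^pe^{2\pi i2^\ell x_j}Q_\ell(x_j).$$
This function is even and takes values in $(0,1)$. Its $\ell$-th term has frequencies of order $2^\ell$ and supremum $O(2^{-\ell\alpha})$, so $\psi\in C^\alpha$ for non-integer $\alpha$. Its nonconstant Fourier coefficients have modulus $\frac c22^{-\ell(\alpha+p/2)}$ on $\pm[2^\ell,2^{\ell+1})^p$ and vanish elsewhere. This gives $(\mathrm F_\alpha)$.

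The Epanechnikov profile is Lipschitz. By [15, Chapter IV], there are constants $c,c'\neq0$ and $\vartheta$ such that
$$\hat\psi(\xi)=c|\xi|^{-p/2-1}J_{p/2+1}(2\pi t|\xi|)=c'|\xi|^{-(p+3)/2}\big\{\cos(2\pi t|\xi|-\vartheta)+O(|\xi|^{-1})\big\}.$$
This gives the first half of $(\mathrm F_{3/2})$. For large $\xi$ in a narrow cone around the first coordinate vector $e_1$, the phases at $\xi$ and $\xi+e_1$ differ by nearly $2\pi t\in(0,\pi)$. The sum of the two squared cosines is therefore bounded below. Summing over the cone gives the second half. This proves item 4 and completes the proof of Theorem 5.1. ∎

## 6. Discussion

We first compare our spaces with Hölder spaces. Let $P$ be uniform on $\mathbb T^p$, and divide the torus into at least $2n$ equal cubes of side comparable to $n^{-1/p}$. Placing a bump of height $cn^{-\beta/p}$ in each empty cube gives a function $f\ge0$ in the unit ball of $C^\beta$. It satisfies $\hat T_nf=0$ and $P(u\,Tf)=P(uf)\ge cn^{-\beta/p}$. So $C^1$ cannot give a rate better than $n^{-1/p}$, however smooth the kernel is. A space adapted to the kernel keeps the exponent at or above $1/4$. Theorem 5.1 shows that no larger exponent holds for all Hölder kernels.

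Our lower bounds concern the operator. Its eigenfunctions can converge faster, because the operator norm is needed only for the quadratic remainder of the perturbation expansion. The bound $\sqrt{\rho_n}$ is exactly enough for this purpose, as Appendix B shows.

Two points remain open. We do not know the smallest power of the logarithm that suffices in Theorem 4.2. Also, without (H), Theorem 3.1 still characterizes the attainable rates, but we have no formula for the best exponent.

## Appendix A: Proof of Lemma 4.6

By (4.2), errors of order $1/m$ can be absorbed into $C\mathcal E_{n,m}$. By (H), we can partition $\mathcal X$ into $J\le Cm^D$ Borel cells on which $k(x,\cdot)$ varies by at most $1/m$ in the uniform norm. Replace each point by a representative of its cell. This changes $\mathcal E_{n,m}$, and the value of $k$ on any pair of signed samples, by at most $2/m$. Null cells are almost surely not sampled. We may thus assume that $\mathcal X$ has at most $J$ points, all of positive mass.

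Put $L=C\log(m/\eta)$, with $C$ so large that $(J+m)e^{-L/2}\le\eta/(100m)$. In this appendix, $\|\cdot\|_2$ is the norm of $L^2(P)$, and kernels are identified with their integral operators.

### A.1. Decomposing the kernel

We claim that $k=k_1+k_2+k_3+k_4$ with
$$
\frac{\|k_1\|_{\rm tr}}{\sqrt{nm}}+\frac{\int\|k_2(x,\cdot)\|_2\,dP(x)}{\sqrt m}+\frac{\int\|k_3(\cdot,y)\|_2\,dP(y)}{\sqrt n}+(P\otimes P)|k_4|\le\Delta, \tag{A.1}
$$
where $\Delta=CL\,\mathcal E_{n,m}\ge(nm)^{-1/2}$. By finite-dimensional duality, the minimum of the left side equals the maximum of $(P\otimes P)(kb)$ over kernels $b$ satisfying
$$\|b\|_{\rm op}\le(nm)^{-1/2},\qquad\|b(x,\cdot)\|_2\le m^{-1/2},\qquad\|b(\cdot,y)\|_2\le n^{-1/2},\qquad|b(x,y)|\le1$$
for all $x,y$. Fix such a $b$, and put $z_x=(b(x,Y_j))_{j\le m}\in\mathbb R^m$.

Apply (E4) to the operators $b(\cdot,Y_j)\otimes b(\cdot,Y_j)$ with $R=1/n$. Their expected sum has norm at most $1/n$. Their sum has the same norm as the Gram matrix $\int z_xz_x^\top dP(x)$. For each $x$, apply (E4) also to the scalars $b(x,Y_j)^2$ with $R=1$. Outside an event of probability $2Je^{2-L}$, we obtain
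$$\Big\|\int z_xz_x^\top\,dP(x)\Big\|\le L/n,\qquad\max_x|z_x|^2\le L .$$
Conditionally on such $Y_1,\dots,Y_m$, apply (E4) to $\sum_iz_{X_i}z_{X_i}^\top$ with $R=L$. It shows that $B=[b(X_i,Y_j)]$ satisfies $\|B\|\le L$, outside a further event of probability $me^{2-L}$. The total exceptional probability is at most $1/m$. With $M=[k(X_i,Y_j)]$,
$$(P\otimes P)(kb)=\frac{\mathbb E\operatorname{tr}(M^\top B)}{nm}\le L\,\mathcal E_{n,m}+\frac1m .$$
This proves (A.1).

### A.2. Weighting the remainder

By the singular value decomposition and rescaling, $k_1(x,y)=\langle v_x,v'_y\rangle$ with
$$P|v|^2/n=P|v'|^2/m=\|k_1\|_{\rm tr}/\sqrt{nm}.$$
Define the weights
$$
a(x)=\frac{|v_x|^2}n+\frac{\|k_2(x,\cdot)\|_2}{\sqrt m}+\frac1{\sqrt{nm}},\qquad
a'(y)=\frac{|v'_y|^2}m+\frac{\|k_3(\cdot,y)\|_2}{\sqrt n}+\frac1{\sqrt{nm}} .
$$
Then $Pa\le2\Delta$ and $Pa'\le2\Delta$. Put
$$h=k-k_1,\qquad W(x,y)=\frac{h(x,y)^2}{\max\{ma(x),\,na'(y)\}} .$$
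By Cauchy–Schwarz, $h(x,y)^2\le(1+|v_x||v'_y|)^2\le nm\,a(x)a'(y)$. Hence $W\le|h|$ and $W(x,y)\le na'(y)$. At each point, one of $|k_2|,|k_3|,|k_4|$ is at least $|h|/3$, so
$$W\le\frac{9k_2^2}{ma(x)}+\frac{9k_3^2}{na'(y)}+3|k_4| .$$
Integrating and using (A.1) gives $(P\otimes P)W\le9\Delta$.

Finally, write $h=h_1+h_2$ with $h_1=h\,\mathbf 1\{ma(x)\ge na'(y)\}$. Then
$$h_1^2\le m\,a(x)W,\qquad h_2^2\le n\,a'(y)W . \tag{A.2}$$

### A.3. Choosing the typical sets

Call a signed sample of size $n$ *good* if its measures $P_n,\sigma_n$ satisfy, for all $y$,
$$
|\sigma_nv|^2+P_na\le\frac{C\Delta}\eta,\qquad|\sigma_nh_2(\cdot,y)|^2\le\frac LnP_n\big[h_2(\cdot,y)^2\big],\qquad P_nW(\cdot,y)\le2PW(\cdot,y)+La'(y).
$$
Call a signed sample of size $m$ *good* if its measures $P'_m,\sigma'_m$ satisfy, for all $x$,
$$
|\sigma'_mv'|^2+P'_ma'+(P\otimes P'_m)W\le\frac{C\Delta}\eta,\qquad|\sigma'_mh_1(x,\cdot)|^2\le\frac LmP'_m\big[h_1(x,\cdot)^2\big].
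$$
Each sample is good with probability at least $1-\eta$. The bounds by $C\Delta/\eta$ follow from Markov's inequality, since $\mathbb E|\sigma_nv|^2=P|v|^2/n$ and likewise for $v'$. The bounds involving $h_1$ and $h_2$ follow from Hoeffding's inequality for the signs. The bound on $P_nW(\cdot,y)$ is (E4) with $R=na'(y)$. In the last two cases we take a union bound over the at most $J$ points.

Now take *any* two good samples. Then $\overline W:=(P_n\otimes P'_m)W\le CL\Delta/\eta$. By (A.2) and Cauchy–Schwarz,
$$
|h_1(\sigma_n,\sigma'_m)|\le\int\sqrt{L\,a(x)\,P'_mW(x,\cdot)}\ dP_n(x)\le\sqrt{L\,(P_na)\,\overline W}\le\frac{CL\Delta}\eta .
$$
In the same way, $|h_2(\sigma_n,\sigma'_m)|\le\sqrt{L\,(P'_ma')\,\overline W}\le CL\Delta/\eta$. Also $|k_1(\sigma_n,\sigma'_m)|\le|\sigma_nv|\,|\sigma'_mv'|\le C\Delta/\eta$. Adding the three bounds gives $\beta_{n,m}(\eta)\le CL^2\mathcal E_{n,m}/\eta$. ∎

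## Appendix B: Application to spectral embeddings

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $T$, followed by zeros if there are finitely many. Assume $\lambda_K>\lambda_{K+1}$. Let $\Psi=(f_1,\dots,f_K)^\top$ consist of leading eigenfunctions of $T$, orthonormal in $L^2(P)$. Let $\Psi_n$ consist of leading eigenfunctions of $\hat T_n$, orthonormal in $L^2(P_n)$.

**Theorem B.1.** *There are $c,C$, depending on $k,P,K$, such that if $\tau\ge1$ and $\delta:=\rho_n+\sqrt{\tau/n}\le c$, then with probability at least $1-4e^{-\tau}$,*
$$\min_{Q\in O(K)}\ \sup_{x\in\mathcal X}|\Psi(x)-Q\Psi_n(x)|\le C\delta .$$

So the $\sqrt{\tau/n}$ bound of [20] holds for all Hölder kernels and all continuous positive definite kernels. Related eigenfunction bounds follow from collective compactness [18, 4]. We include this version to show that the slower operator rate costs nothing in the embedding.

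*Proof.* Complexify the space $\mathcal B$ from item 2 of Theorem 3.1, and put $E=\hat T_n-T$. Let $\mathcal G$ consist of the functions $k(x,\cdot)$, $k(x,\cdot)d^{-1/2}f_j$ and $f_if_j$, for $x\in\mathcal X$ and $i,j\le K$. By Proposition 3.4 and (E1)–(E3), with probability at least $1-4e^{-\tau}$,
$$d_n^{-1/2}\in\mathcal B,\qquad\|E\|_{\mathcal B\to\mathcal B}^2\le C\delta,\qquad\|\mu_n\|_{\mathcal G}\le C\delta .$$
Replacing $d_n$ by $d$ in $\hat T_nf_j$ and using the last bound gives $\|Ef_j\|_\infty\le C\delta$.

Both operators map $C(\mathcal X)$ boundedly into $\mathcal B$. Recall that products $AB$ and $BA$ have the same nonzero spectrum, with multiplicities. So the nonzero spectrum of $T$ is the same on $\mathcal B$, $C(\mathcal X)$ and $L^2(P)$. That of $\hat T_n$ is the nonzero spectrum of $L_n$, which lies in $[-1,1]$.

Let $\Gamma$ be the circle with diameter $[(\lambda_K+\lambda_{K+1})/2,\,2]$. For small $c$, the Neumann series shows that the Riesz projection $\hat\Pi$ of $\hat T_n$ for $\Gamma$ is at distance less than one from that of $T$. It therefore has rank $K$, and its range is spanned by the coordinates of $\Psi_n$. The same series gives
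$$\hat\Pi f_j-f_j=\frac1{2\pi i}\oint_\Gamma\frac{(z-T)^{-1}Ef_j}{z-\lambda_j}\,dz+O\big(\|E\|_{\mathcal B\to\mathcal B}^2\big).$$
The resolvent of $T$ on $C(\mathcal X)$ is bounded along $\Gamma$. So the real functions $g_j=\hat\Pi f_j$ satisfy $\|g_j-f_j\|_\infty\le C\delta$, and their Gram matrix in $L^2(P_n)$ is $G=I+O(\delta)$.

The coordinates of $G^{-1/2}(g_1,\dots,g_K)^\top$ form an $L^2(P_n)$-orthonormal basis of the range of $\hat\Pi$. This vector therefore equals $Q\Psi_n$ for some $Q\in O(K)$, and it is uniformly within $C\delta$ of $\Psi$. ∎
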